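# The Strength of Two Core Relaxations of Large Network Loading Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The network loading problem (NLP) asks for the cheapest integer numbers of identical facilities on the arcs of a network that can carry given splittable demands. Magnanti, Mirchandani and Vachani found the convex hulls of two of its subproblems, a single arc and a three node network. We ask how much of the integrality gap each subproblem removes when the network is large.

We consider complete networks on $n$ nodes under a fixed tariff: the cost of a facility is a positive continuous function of the locations of its ends in a cube, such as a fixed charge plus a mileage charge. If no demand exceeds $U$ facility loads, then adding one residual capacity inequality per arc to the linear programming relaxation leaves a gap of at most $\varepsilon Un^2+O_\varepsilon(n)$, for every $\varepsilon>0$. A randomized polynomial algorithm attains this guarantee in expectation. The bound is therefore asymptotically exact when the largest demand is within a constant factor of the average and the traffic per node grows. In contrast, all capacity inequalities obtained by aggregating the network to $k$ nodes raise the bound by only $O(kn)$.

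The exponent 2 cannot be lowered. With unit costs and $U<1$, the full family of residual capacity inequalities can leave a gap of $n^{2-o(1)}$, and for every $\delta>0$ it is NP-hard to find the optimal cost within an additive error of $n^{2-\delta}$.

**Keywords:** Network loading, Residual capacity inequalities, Integrality gap, Convex hull, Regularity lemma.

**Abbreviated title:** STRENGTH OF CORE RELAXATIONS

## 1. Introduction

This paper examines how well two small subproblems approximate the *network loading problem* (NLP) on large networks. In the NLP, we buy copies of one facility for the arcs of an undirected network so that given demands can be routed simultaneously. Flow is free and may be split among paths.

We take the network to be complete, with node set $N$, arc set $A$, $n=|N|\ge3$ and $m=|A|$. We measure flow in facility loads, so a facility has capacity 1. Each arc $e$ also names a commodity, whose rational demand $u_e\ge0$ must be sent between the ends of $e$.

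**Problem P(NLP):**

$$\text{minimize }\sum_{e\in A}b_ey_e$$

subject to:

$$\sum_{p\in\mathcal P_e}f_p=u_e\quad\text{for all }e\in A\tag{1}$$

$$\sum_{p\ni e}f_p\le y_e\quad\text{for all }e\in A\tag{2}$$

$$f\ge0,\qquad y\ge0\text{ and integer.}\tag{3}$$

Here $\mathcal P_e$ is the set of simple paths joining the ends of $e$, $f_p$ is the flow on path $p$, and $y_e$ counts the facilities on $e$, each of which costs $b_e>0$. We write $U=\max_e u_e$. A real vector $y$ *supports* the demands if some $f\ge0$ satisfies (1) and (2).

Magnanti, Mirchandani and Vachani (1993) proposed two core subproblems as sources of cutting planes. They showed that *residual capacity inequalities* complete the description of the single arc problem, and that *cutset* and *three-partition inequalities* do so for the three node problem. They also reported that such inequalities removed 75% of the gap on some practical problems. Their theorems concern each core in isolation. We ask what each core is worth once it is put back into a large network.

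For costs given by a fixed tariff, as defined in Section 2, the two cores behave very differently. With bounded demands, the linear programming relaxation can have a gap of order $n^2$. The single arc core removes all but $o(n^2)$ of it. Moreover, only one of its exponentially many inequalities is needed on each arc, namely the inequality for the arc's own commodity (Theorem 3.5). The three node core removes only $O(n)$ (Theorem 4.1). The remaining gap can be as large as $n^{2-o(1)}$, and the examples are built from three node problems (Theorem 5.1). Unless P = NP, no polynomial method achieves a smaller exponent (Theorem 5.3).

Earlier research on these inequalities has concentrated on facets, separation and computation; Atamtürk and Günlük (2017) survey it. Atamtürk and Rajan (2002) separate the residual capacity inequalities in linear time, Frangioni and Gendron (2009) relate them to zero-one reformulations, and Agarwal (2006) derives facets from $k$-node aggregations. For general costs, the NLP can be approximated within a factor of $O(\log n)$ (Awerbuch and Azar, 1997; Fakcharoenphol, Rao and Talwar, 2004). We know of no earlier result showing that the single arc bound is asymptotically exact in a setting where the linear programming bound is not.

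The closest precedents come from other problems. Haxell and Rödl (2001) and Yuster (2005) used the regularity lemma to show that integer and fractional graph packings differ by $o(n^2)$. They apply the lemma to the input graph and then construct a packing. We round first, and apply the lemma to a dual solution that measures the infeasibility of the rounded point. Alon, Shapira and Sudakov (2009) found the same contrast between errors of $\varepsilon n^2$ and $n^{2-\delta}$ for edge deletion problems. Aldous, McDiarmid and Scott (2009) and Khandwawala and Sundaresan (2010) showed how surpluses absorb deficits in a complete network with independent, identically distributed capacities. In our setting the demands are arbitrary and the capacities must be chosen.

Section 2 defines the relaxations. Section 3 analyzes the single arc relaxation, and Section 4 treats node aggregation. Section 5 establishes the lower bounds, and Section 6 concludes.

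## 2. Description and Formulation of the Relaxations

### Single Arc Relaxations

Let $g_e^a$ be the flow of commodity $a$ on arc $e$. The single arc problem for $e$ has the constraints $0\le g_e^a\le u_a$ and $\sum_a g_e^a\le y_e$, with $y_e$ integer. For a set $P$ of commodities, let $u_P=\sum_{a\in P}u_a$, $\mu_P=\lceil u_P\rceil$ and $r_P=u_P-\mu_P+1$. The residual capacity inequalities

$$\sum_{a\in P}g_e^a-r_Py_e\le(\mu_P-1)(1-r_P)\tag{4}$$

are valid for this problem and, with its linear constraints, describe its convex hull (Magnanti, Mirchandani and Vachani, 1993).

Let P(LP) be the linear programming relaxation of P(NLP). Let P(ARC) be P(LP) with all inequalities (4) added on all arcs. Its value is the Lagrangian bound obtained by dualizing flow conservation in the arc flow model (Magnanti, Mirchandani and Vachani, 1995).

We will mainly use a much smaller relaxation. Let $x_e=g_e^e$ be the *direct flow* of commodity $e$, that is, its flow on the one-arc path. Taking $P=\{e\}$ on arc $e$ gives the following problem.

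**Problem P(DIR):**

$$\text{minimize }\sum_{e\in A}b_ey_e$$

subject to (1), (2), $f\ge0$, and

$$x_e-r_ey_e\le(\mu_e-1)(1-r_e)\quad\text{for all }e\in A.\tag{5}$$

Written with arc flows, P(DIR) has polynomial size. If $z_{IP}$ denotes the optimal value of P(NLP), the four optimal values satisfy

$$z_{LP}\le z_{DIR}\le z_{ARC}\le z_{IP}.$$

**Example 2.1.** Let all costs be 1 and all demands be $u=\mu-1+r$, with $\mu$ a positive integer and $0<r\le1$. Then $z_{LP}=um$. Indirect flow uses at least two arcs, so $\sum y_e\ge 2um-\sum x_e$. Substituting (5) gives

$$z_{DIR}\ge\Big(\mu-1+\frac{2r}{1+r}\Big)m.\tag{6}$$

Equality holds: with $\theta=2r/(1+r)$, set $y_e=\mu-1+\theta$ and $x_e=\mu-1+r\theta$, and spread the remaining flow evenly over the two-arc paths. For $u=1/3$, inequalities (5) raise the bound from $m/3$ to $m/2$. ⊗

### Aggregation to $k$ Nodes

Partition $N$ into at most $k$ sets, and add up the demands and the variables $y_e$ between each pair of sets. The result is a smaller NLP. A *$k$-node inequality* is any linear inequality in the aggregated $y$ variables that is valid for the integer solutions of such a problem. Cutset and three-partition inequalities are $k$-node inequalities with $k=2$ and $k=3$.

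### Tariffs

A *tariff* is a continuous, symmetric and strictly positive function $\varphi$ on pairs of points of a cube $[0,1]^d$. An instance is *priced by* $\varphi$ if each node $i$ has a location $\lambda_i$ in the cube and $b_{ij}=\varphi(\lambda_i,\lambda_j)$. The locations are arbitrary and may coincide. Let $b_{\min}$ and $b_{\max}$ be the extreme values of $\varphi$.

Examples include a positive fixed charge plus a charge per mile, and a sum of port charges at the two ends. Unit costs are also a tariff. In that case $z_{IP}$ is the best righthand side of the inequality $\sum_e y_e\ge z$, the $n$-node analog of the three-partition inequality.

## 3. The Single Arc Relaxation

We begin with three preliminary results. A *metric* is a nonnegative vector $\ell$, indexed by $A$, that satisfies the triangle inequalities. We write $\ell y$ for $\sum_e\ell_ey_e$.

**Proposition 3.1.**

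1. *A vector $y\ge0$ supports the demands $u$ if and only if $\ell y\ge\ell u$ for every metric $\ell$.*
2. *Let $Y\ge0$, and let $L\subseteq A$ contain all arcs at node 1. Consider the real vectors $w\ge0$ that vanish outside $L$ and for which $Y+w$ supports the demands. The least value of $bw$ equals the maximum of $\ell(u-Y)$ over all metrics with $\ell_e\le b_e$ for $e\in L$.*

**Proof.** Part 1 is the theorem of Iri (1971) and Onaga and Kakusho (1971). For part 2, see Appendix A.

The *random rounding* of a number $z$ is the random variable with values in $\{\lfloor z\rfloor,\lceil z\rceil\}$ and mean $z$.

**Proposition 3.2.** *If $(y,f)$ is feasible for P(DIR) and $Y_e$ is the random rounding of $y_e$, then $x_e\le \mathbb E\min(Y_e,u_e)$.*

**Proof.** Consider the function

$$z\mapsto\min\{z,\ r_ez+(\mu_e-1)(1-r_e),\ u_e\}.$$

It equals its first term for $z\le\mu_e-1$, its second for $\mu_e-1\le z\le\mu_e$, and its third for $z\ge\mu_e$. Thus it agrees with $\min(z,u_e)$ at the integers and is linear between consecutive integers. Its value at $y_e$ is therefore $\mathbb E\min(Y_e,u_e)$. By (2), (5) and (1), none of its three terms at $y_e$ is less than $x_e$. ⊗

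Suppose the arcs are colored. The *density* of a color between two disjoint node sets is the fraction of the arcs between them that have this color. Disjoint sets $W,W'$ form an *$\eta$-regular pair* if no color changes its density by more than $\eta$ when we pass to subsets of sizes at least $\eta|W|$ and $\eta|W'|$. We use the regularity lemma of Szemerédi (1978) in its standard form with several colors and an initial partition; see Komlós and Simonovits (1996).

**Lemma 3.3.** *For every $\eta>0$ and all positive integers $c,t$, there is an integer $s_1$ with the following property. Suppose the arcs of a complete network with at least $s_1$ nodes have $c$ colors, and the nodes are divided into $t$ classes of equal size. Then this division has a refinement into $s$ parts, with $1/\eta\le s\le s_1$ and sizes differing by at most one, in which all but at most $\eta s^2$ pairs of distinct parts are $\eta$-regular.*

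### A Rounding Procedure

The procedure takes a feasible solution $(y,f)$ of P(DIR), an integer $K\ge U$, and a probability $\rho$.

*Step 1.* Let $y'_e=\min(y_e,K)$ and $y''=y-y'$. Independently for each arc, let $Y_e$ be the random rounding of $y'_e$.

*Step 2.* Put each arc in a set $L_0$ independently with probability $\rho$. Let $L$ consist of $L_0$ and all arcs at node 1.

*Step 3.* By linear programming, find the cheapest $w\ge0$ that vanishes outside $L$ and for which $Y+w$ supports the demands. Return $\hat Y=Y+\lceil w\rceil$.

The output is always an integer vector that supports the demands.

**Proposition 3.4.** *For all positive integers $t,B,K$ and every $\varepsilon>0$, there are $\rho>0$ and $n_0$ for which the following holds. Suppose that $n\ge n_0$, that $U\le K$, that the nodes fall into $t$ types of equal size, and that each cost $b_e\in\{1,\dots,B\}$ depends only on the types of the ends of $e$. Then for every feasible solution of P(DIR),*

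$$\mathbb E\,[b\hat Y]\le by+\varepsilon n^2.$$

### Underlying Idea

A union bound over all metrics cannot prove this result. Every vector with entries between 1 and 2 is a metric, so some metric is long on the arcs that were rounded down and short on those that were rounded up. Inequality (5) pays for this loss in advance. By Proposition 3.2, the fractional solution already sends the expected deficit of each arc over paths with two or more arcs.

We will bracket an arbitrary metric, on most arcs, between two step functions $\alpha$ and $\beta$. Regularity will show that the larger value $\beta_e$ is at most the sum of the smaller values $\alpha$ along any such path. We can then price all deficits at $\beta$ and all surpluses at $\alpha$, and rounding errors average out against step functions.

**Proof of Proposition 3.4.** Let $M=2B$, choose an integer $q\ge4K/\varepsilon$, and let $c=Mq+1$. Choose $\rho>0$ so that

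$$c\rho\le1\quad\text{and}\quad\big(MK(c+3)+B\big)\rho\le\varepsilon/4.$$

Let $\eta=\rho/2$, which is less than $1/2$, and take $s_1$ from Lemma 3.3. We assume that $n$ is large in terms of these constants. Define the *deficit* $D_e=\max(u_e-Y_e,0)$ and the *surplus* $S_e=\max(Y_e-u_e,0)$. Note that $D_e+S_e\le K$.

**Property 1.** *Averaging property. Let $\xi$ be any of $D$, $S$ and the incidence vector of $L_0$. With probability $1-o(1)$, all three choices of $\xi$ and all $X,X'\subseteq N$ satisfy*

$$\Big|\sum_{(v,v')\in X\times X',\ v\ne v'}(\xi_{vv'}-\mathbb E\xi_{vv'})\Big|\le2n^{3/2}.\tag{7}$$

The components of $\xi$ are independent, each varies in an interval of length at most 1, and each appears at most twice in the sum. By Hoeffding's inequality, (7) fails for a given $\xi,X,X'$ with probability at most $2\exp(-4n)$. There are $3\cdot4^n$ choices. ♦

Until the last paragraph of the proof, fix an outcome that satisfies (7). Taking $X=X'=N$ shows that $|L|\le\rho n^2$. Let $\ell$ be any metric with $\ell\le b$ on $L$. Since $L$ contains the arcs at node 1, we have $\ell\le M$ everywhere.

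Give arc $e$ the color $\ell'_e=\lceil q\ell_e\rceil/q$. The vector $\ell'$ is again a metric, it takes at most $c$ values, and $\ell'\le b$ on $L$ because $b$ is integer. Apply Lemma 3.3, starting from the division into types. Call an arc *good* if it joins the two parts of a regular pair, and *bad* otherwise. At most $\eta n^2/2$ arcs lie inside parts, and at most $2\eta n^2$ lie in irregular pairs. Hence at most $3\eta n^2$ arcs are bad.

Call a color *frequent* in a regular pair if its density there is at least $\rho$. Such a color exists because $c\rho\le1$. For a good arc $e$, let $\alpha_e$ and $\beta_e$ be the smallest and largest frequent colors in its pair. For a bad arc, let $\alpha_e=M$ and $\beta_e=0$. Both values depend only on the parts that contain the ends of $e$.

**Property 2.** *Path property. Every path $p\in\mathcal P_e$ with at least two arcs satisfies*

$$\beta_e\le\sum_{a\in p}\min(\alpha_a,b_a).$$

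We may assume that $e$ is good. Call an arc set $G$ *thick* between two parts $W,W'$, possibly equal, if the following holds: whenever $X\subseteq W$ and $X'\subseteq W'$ have relative sizes at least $\eta$, at least $\eta|X||X'|$ pairs in $X\times X'$ are arcs of $G$. A frequent color is thick in its pair, by regularity. The set $L$ is thick between any two parts. Indeed, (7) gives at least $\rho|X||X'|-3n^{3/2}$ pairs, and $|X||X'|\ge(\eta n/2s_1)^2$.

Let the nodes of $p$ lie, in order, in the parts $W_0,\dots,W_j$, with $j\ge2$. For the $i$th arc $a$ of $p$, define an arc set $G_i$ between $W_{i-1}$ and $W_i$ as follows.

- If $\alpha_a<b_a$, then $a$ is good, and $G_i$ consists of the arcs of color $\alpha_a$.
- Otherwise, $G_i$ consists of the arcs of $L$. These all cost $b_a$, since the parts refine the types.

In both cases $G_i$ is thick, and $\ell'\le\min(\alpha_a,b_a)$ on $G_i$.

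By thickness, fewer than $\eta|W_1|$ nodes of $W_1$ have fewer than $\eta|W_0|$ neighbors in $W_0$ through $G_1$. The same holds for $W_2$ and $G_2$. Since $2\eta<1$, some node of $W_1$ has neighborhoods $X_0\subseteq W_0$ and $X_2\subseteq W_2$ that both have relative size at least $\eta$.

For $i=3,\dots,j$, let $X_i$ be the set of nodes in $W_i$ with a $G_i$-neighbor in $X_{i-1}$. Inductively, thickness shows that $X_i$ has relative size greater than $1-\eta>\eta$. Finally, the color $\beta_e$ is thick between $W_0$ and $W_j$, so some arc of this color joins $X_0$ to $X_j$. The ends of that arc are also joined by a walk whose $i$th arc is in $G_i$. The triangle inequality for $\ell'$ proves the property. ♦

**Property 3.** *Expected value property.*

$$\beta\,\mathbb ED-\alpha\,\mathbb ES\le by''+3\eta MKn^2.$$

Multiply the inequality of Property 2 by $f_p$ and sum over all paths with at least two arcs. The flow of these paths on arc $a$ is at most $y_a-x_a=y''_a+(y'_a-x_a)$. Both terms on the right are nonnegative, since $x_a\le y_a$ and $x_a\le u_a\le K$. Therefore

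$$\beta(u-x)\le by''+\alpha(y'-x).$$

Let $\sigma_e=\mathbb E\min(Y_e,u_e)-x_e$. Then $0\le\sigma_e\le K$. The lower bound is Proposition 3.2 if $y_e\le K$, and otherwise it follows from $Y_e=K\ge u_e$. Since $\min(Y_e,u_e)=u_e-D_e=Y_e-S_e$, we have $u-x=\mathbb ED+\sigma$ and $y'-x=\mathbb ES+\sigma$. Thus

$$\beta\,\mathbb ED-\alpha\,\mathbb ES\le by''+(\alpha-\beta)\sigma.$$

A good arc contributes at most zero to the last term, and a bad arc at most $MK$. ♦

**Property 4.** *Bracketing property.*

$$\ell(u-Y)\le\beta D-\alpha S+\big(K/q+MK(3\eta+c\rho)\big)n^2.$$

We have $u-Y=D-S$. A good arc with a frequent color satisfies $\alpha_e-1/q\le\ell_e\le\beta_e$, so

$$\ell_e(D_e-S_e)\le\beta_eD_e-\alpha_eS_e+K/q.$$

At most $(3\eta+c\rho)n^2$ arcs remain. On each of them, $\ell_e(D_e-S_e)\le MD_e\le\beta_eD_e-\alpha_eS_e+MK$. ♦

We now combine these properties. Applying (7) to every ordered pair of parts gives

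$$\beta D-\alpha S\le\beta\,\mathbb ED-\alpha\,\mathbb ES+2Ms_1^2n^{3/2}.$$

Properties 3 and 4, with $6\eta=3\rho$, then yield

$$\ell(u-Y)\le by''+\big(K/q+MK(c+3)\rho\big)n^2+2Ms_1^2n^{3/2}.$$

The righthand side does not depend on $\ell$, so it bounds $bw$ by Proposition 3.1. Rounding $w$ up adds at most $B|L|\le B\rho n^2$. Hence $b\lceil w\rceil\le by''+\varepsilon n^2/2+o(n^2)$ whenever (7) holds.

For any other outcome, routing all demand through node 1 shows that $b\lceil w\rceil\le B(K+1)n^2$. These outcomes add $o(n^2)$ to the expectation. Since $\mathbb E[bY]=by'$, the proposition follows. ⊗

Our main result removes the restrictions on the demands and the types.

**Theorem 3.5.** *For every tariff $\varphi$ and every $\varepsilon>0$, there is a constant $H$ such that every instance priced by $\varphi$ satisfies*

$$z_{IP}\le z_{DIR}+\varepsilon Un^2+Hn.\tag{8}$$

*For fixed $\varphi$ and $\varepsilon$, a randomized polynomial algorithm, given the locations, finds a feasible solution whose expected cost is at most the righthand side.*

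**Proof.** Two observations simplify the argument.

**Note 1.** Routing all demand through node 1 and rounding up shows that $z_{DIR}\le z_{IP}\le b_{\max}(Un^2+n)$. ♦

**Note 2.** We may assume that the nodes have a bounded number $t$ of types, and that the costs are integers in $\{1,\dots,B\}$ determined by the types.

To see this, let $\theta=\varepsilon/(4b_{\max})$. Divide the cube into finitely many cells so that $\varphi$ varies by at most $\theta b_{\min}$ on each product of two cells. The type of a node is its cell. Replace each cost by the supremum of $\varphi$ over the corresponding product, rounded up to a multiple of $\theta b_{\min}$. No cost decreases, and none grows by a factor of more than $1+2\theta$. By Note 1, $z_{DIR}$ grows by at most $\varepsilon(Un^2+n)/2$. It therefore suffices to prove the theorem for the new costs with $\varepsilon/2$ in place of $\varepsilon$. Taking $\theta b_{\min}$ as the unit of cost only rescales $\varepsilon$ and $H$. ♦

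From now on we use the costs of Note 2, and again write $\varepsilon$ for the required accuracy. We discard empty types, which leaves finitely many possible values of $t$. Let $(y,f)$ be optimal for P(DIR), and set $K=\lceil B/\varepsilon\rceil$ and $U_0=\min\{1,\varepsilon/(2B^2)\}$.

**Case 1.** $U\ge K$.

The solution $\lceil y\rceil$ costs at most $z_{DIR}+Bm\le z_{DIR}+\varepsilon Un^2$.

**Case 2.** $U\le U_0$.

For positive demands, (5) now reads $x_e\le u_ey_e$. All costs are at least 1, so the total direct flow is at most $Uz_{DIR}$.

Choose one *hub* of each type, with node 1 among the hubs. Reroute all direct flow through node 1. By Note 1, fractional capacity for this flow costs at most

$$2BUz_{DIR}\le2B^2U(Un^2+n)\le\varepsilon(Un^2+n).$$

On every other flow path, replace each interior node by the hub of its type, and shorten the resulting walk to a path. The cost of the path does not increase. All flow now lies on the at most $tn$ arcs that meet a hub. Rounding up their loads adds at most $Btn$, which proves (8).

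**Case 3.** $U_0<U<K$.

Add nodes without demand until each type has exactly $n$ nodes, and extend $(y,f)$ by zeros. Apply Proposition 3.4 with accuracy $\varepsilon U_0/t^2$. If $tn\ge n_0$, we obtain a solution for the enlarged network with expected cost at most $z_{DIR}+\varepsilon Un^2$.

Now identify each added node with an original node of the same type. Every facility moves to an arc of the same cost or to a loop, which we delete. The result supports the original demands. If instead $tn<n_0$, we use $\lceil y\rceil$, at an extra cost of at most $Bn_0n$.

All three constructions take polynomial time. ⊗

Let $\bar u$ be the average demand over the $m$ node pairs, so that $n\bar u$ measures the traffic per node.

**Corollary 3.6.** *Fix a tariff and a constant $\kappa$. Over the instances priced by this tariff that have $U\le\kappa\bar u$, the ratio $z_{IP}/z_{DIR}$ tends to 1 uniformly as $n\bar u\to\infty$.*

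**Proof.** We have $z_{DIR}\ge b_{\min}\bar un^2/4$. By (8), the ratio is at most $1+4\varepsilon\kappa/b_{\min}+4H/(b_{\min}n\bar u)$, and $\varepsilon$ is arbitrary. ⊗

The rounding procedure also gives a polyhedral result that does not involve costs. Let Conv(NLP) be the convex hull of the integer vectors that support the demands.

**Corollary 3.7.** *Fix a positive integer $K$ and $\varepsilon>0$, and let $n$ be sufficiently large. If $(y,f)$ is feasible for P(DIR) and all $u_e$ and $y_e$ are at most $K$, then some $y^*\in\mathrm{Conv(NLP)}$ satisfies $y^*\ge y$ and $\sum_e(y^*_e-y_e)\le\varepsilon n^2$.*

**Proof.** Apply Proposition 3.4 with $t=B=1$, and let $y^*=\mathbb E\hat Y\ge\mathbb EY=y$. ⊗

## 4. The Three Node Relaxation and Its Extensions

We next show that aggregation has a much smaller effect. The result holds for arbitrary costs and demands.

**Theorem 4.1.** *If $y$ supports the demands, then the vector with components $y_e+4k/n$ satisfies every $k$-node inequality. Consequently, adding all these inequalities to P(LP), P(DIR) or P(ARC) raises the optimal value by at most $2kn\max_eb_e$.*

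**Proof.** Fix a partition into at most $k$ sets, with sizes $n_i$. Call set $j$ *large* if $n_j\ge n/(2k)$, and *small* otherwise. The large sets contain more than $n/2$ nodes.

The aggregate of $y$ supports the aggregated demands. Round it down on every arc between two small sets. This displaces less than one unit of flow from each such arc. Send that flow over two-arc detours through the large sets, in proportion to their sizes. The arc between a small set $i$ and a large set $j$ receives at most $2kn_j/n$ extra flow, and we raise its capacity accordingly. Finally, round up every arc that meets a large set $j$. This adds less than $1\le2kn_j/n$.

We now have an integer solution of the aggregated problem. On each arc $\{i,j\}$, it exceeds the aggregate of $y$ by at most $(4k/n)n_in_j$. The aggregate of the vector in the theorem dominates this solution, and so lies in the convex hull of the aggregated problem.

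The second statement follows because increasing $y$ preserves (2), (4) and (5). ⊗

Consider instances with a fixed tariff and bounded demands for which $z_{IP}-z_{LP}$ has order $n^2$, as in Example 2.1 with $r<1$. Inequalities (5) remove a fraction $1-o(1)$ of this gap. All $k$-node inequalities together remove a fraction $o(1)$ whenever $k=o(n)$.

## 5. Limits of the Single Arc Relaxation

Magnanti, Mirchandani and Vachani (1993) motivate the three-partition inequality with a *half-cycle*, which places half a facility on each arc of a triangle. We show that a large network can contain almost $n^2$ half-cycles that interact very little.

Let $T(n)$ be the largest number of triangles in an $n$-node graph in which every edge lies in exactly one triangle. Ruzsa and Szemerédi (1978) proved that

$$n^2\exp\big(-O(\sqrt{\log n})\big)\le T(n)=o(n^2).$$

**Theorem 5.1.** *For every $n$, some instance with unit costs and demands in $\{0,1/3\}$ has*

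$$z_{ARC}\le\tfrac32T(n)\quad\text{and}\quad z_{IP}\ge\tfrac85T(n).$$

*A gap of at least $T(n)/10-2kn$ remains after all $k$-node inequalities are added to P(ARC).*

**Proof.** Let $G$ attain $T(n)$. Put demand $1/3$ on its edges and no demand elsewhere.

Set $y_e=1/2$ on $G$. Send half of each demand directly and half around its triangle. On each edge, this solution is the midpoint of two solutions of the single arc problem: the zero solution, and one facility that carries all three commodities of the triangle in full. It therefore satisfies (4), and it costs $3T(n)/2$.

Now consider an integer solution. Call an edge of $G$ *open* if it has a facility and *closed* otherwise. Give the edges of $G$ length $3/5$ and all other arcs length 1. By (2), the number of facilities is at least the total length traveled by the flow, plus $2/5$ for each open edge.

The commodity of an open edge travels at least $3/5$ per unit, and that of a closed edge at least $6/5$. If the triangle of a closed edge contains another closed edge, the commodity must use at least three arcs, or two arcs that are not both in $G$. It then travels at least $8/5$ per unit. Table I adds these contributions over one triangle.

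**Table I.** Lower bound contributed by one triangle

| Open edges | Length traveled by the flow | Charge for open edges | Total |
|---|---|---|---|
| 0 | 8/5 | 0 | 8/5 |
| 1 | 19/15 | 2/5 | 5/3 |
| 2 | 4/5 | 4/5 | 8/5 |
| 3 | 3/5 | 6/5 | 9/5 |

Thus $z_{IP}\ge8T(n)/5$. The last statement follows from Theorem 4.1. ⊗

Theorems 3.5 and 5.1 together imply $T(n)=o(n^2)$. Any proof of Theorem 3.5, even for unit costs, therefore also proves the Ruzsa–Szemerédi theorem.

Theorem 5.1 also shows that Corollary 3.6 fails without a bound on $U/\bar u$. Its other two hypotheses are needed as well, even if we use all the residual capacity inequalities.

**Proposition 5.2.**

1. *With unit costs and all demands equal to $1/m$, we have $z_{IP}\ge n-1$ and $z_{ARC}\le n/2$.*
2. *There are instances with costs in $\{1,18\}$, $U=3/8$ and $\bar u\to3/8$ for which $z_{IP}/z_{ARC}\ge20/19-o(1)$ as $n\to\infty$.*

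**Proof.** For part 1, an integer solution must connect all nodes. For the relaxation, set $y_e=1/(n-1)$ and split each demand equally among its $n-1$ paths with at most two arcs. On each arc, this solution is $1/(n-1)$ times a single arc solution with one facility, so it satisfies (4).

For part 2, arrange $n=2\nu$ nodes in $\nu$ pairs of twins. An arc between twins has cost 1 and no demand. Every other arc has cost 18 and demand $3/8$. Merging the twins gives the problem of Example 2.1 with $u=3/2$. By (6),

$$z_{IP}\ge18\cdot\tfrac53\tbinom{\nu}{2}=30\tbinom{\nu}{2}.$$

For the relaxation, split each demand equally among the four arcs joining its two pairs of twins, using the twin arcs to reach them. Set $y_e=3/8$ on these four arcs. On each of them, the solution is $3/8$ times a single arc solution in which one facility carries $1/4$ unit of each of four commodities. Each twin arc carries $3(\nu-1)/4$ units, so an integer capacity of at most $3\nu/4$ suffices. Hence $z_{ARC}\le27\binom{\nu}{2}+3\nu^2/4$, and the ratio follows. ⊗

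Finally, we show that a different polynomial relaxation is unlikely to improve the exponent in Theorem 3.5.

**Theorem 5.3.** *For every fixed $\delta>0$, it is NP-hard to approximate $z_{IP}$ within an additive error of $n^{2-\delta}$, even with unit costs and demands in $\{0,1/2,2/3,5/6\}$.*

We use a packing based on the sphere construction of Behrend (1946), in the manner of Ruzsa and Szemerédi (1978) and Alon (2002).

**Lemma 5.4.** *Fix an integer $d\ge2$. Given a graph $G$ with $v$ nodes, we can construct in polynomial time a graph $G^*$ with $n=2^dv^{d^2+d+1}$ nodes that is an edge-disjoint union of $J\ge v^{2d^2-d}/d$ copies of $G$, and in which every triangle lies in one copy.*

**Proof.** See Appendix A.

**Proof of Theorem 5.3.** We reduce from the following NP-complete problem (Moore and Robson, 2001). Each clause has three unnegated variables, and each variable occurs three times. We must decide whether some assignment makes exactly one variable true in every clause.

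*Construction.* Start with a separate edge for each variable and a separate triangle for each clause. Assign the three edges of a clause triangle, called *ports*, to its three variables. For each occurrence of a variable, write its variable edge as $w_0w_1$ and its port as $w_4w_5$. Add two new nodes $w_2,w_3$, the edges $w_1w_2$, $w_2w_3$, $w_3w_4$, and four *links*

$$w_0w_2,\quad w_1w_3,\quad w_2w_4,\quad w_3w_5$$

with demands $5/6$, $2/3$, $5/6$ and $2/3$, respectively. Every edge that is not a link is a *switch* and has demand $1/2$. Call this graph $G$.

The only triangles of $G$ are the clause triangles and the triangles $w_iw_{i+1}w_{i+2}$. Each of the latter contains one link, which lies in no other triangle. Give such a triangle weight 1 minus the demand of its link, and give a clause triangle weight $1/6$. The weights of the triangles through any switch then sum to $1/2$.

Call a labeling of the edges as open or closed *proper* if all links are open and every triangle has exactly one closed edge. In a proper labeling, the five switches of an occurrence alternate, so each port agrees with its variable edge. Reading closed as true, we see that a proper labeling exists if and only if the formula has a solution.

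Apply Lemma 5.4 and give each copy of $G$ these demands. All other arcs have demand zero, and all costs are 1. For an integer vector $y$, let $D_e=\max(u_e-y_e,0)$ and $S_e=\max(y_e-u_e,0)$, and put $\psi_e(y_e)=y_e-\frac23S_e+\frac43D_e$. Then

$$\sum_ey_e=\sum_e\psi_e(y_e)+\tfrac23\Big(\sum_eS_e-2\sum_eD_e\Big).\tag{9}$$

Outside $G^*$, we have $\psi_e(y_e)=y_e/3$. On a switch, $\psi_e$ is minimized at 0 and 1. On a link, it is minimized at 1. Any other nonnegative integer value on an edge of $G^*$ exceeds the minimum of $\psi_e$ by at least $1/9$, and we call such an edge *misloaded*. Let $Z=\sum_e\min\psi_e$.

**Case 1.** *The formula has a solution.*

Label every copy properly and load one facility on each open edge. Send the demands of open edges directly. In each triangle, send an amount of the closed edge's demand equal to the triangle's weight over the other two edges. This meets all demands and exactly fills all facilities. Every $\psi_e$ is minimal and $\sum S_e=2\sum D_e$, so the cost is $Z$.

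**Case 2.** *The formula has no solution.*

Let $y$ be any integer solution. Since $S-D=y-u$, Proposition 3.1 shows that the capacities $S$ support the demands $D$. Fix such a routing. It has no direct flow, because $D_e>0$ implies $S_e=0$.

Call flow *local* if it travels over the other two edges of a triangle of $G^*$. Let $F$ be the amount of nonlocal flow, $R$ the surplus on $G^*$ that local flow does not use, and $Q$ the number of facilities outside $G^*$. Then $\sum S_e-2\sum D_e=Q+R-2F$.

A nonlocal path has at least three arcs, or has two arcs of which at least one is outside $G^*$. Counting the outside arcs twice gives $R+2Q\ge3F$. If $I$ edges are misloaded, (9) yields

$$\sum_ey_e-Z\ \ge\ \frac I9+\frac Q3+\frac23(Q+R-2F)\ =\ \frac I9+\frac{R+2Q-3F}{2}+\frac{R+F}{6}\ \ge\ \frac I9+\frac{R+F}6.$$

Consider a copy with no misloaded edge, and label an edge open if it has a facility. All links are open. Since the labeling is not proper, some triangle does not have exactly one closed edge, and so it carries no local flow.

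If this triangle contains a link, the link contributes at least $1/6$ to $R$. Otherwise it is a clause triangle. Each of its ports has a surplus or deficit of $1/2$, and the port's only other triangle carries at most $1/3$, the surplus of its link. The port therefore contributes at least $1/6$ to $R+F$.

Every copy thus contributes at least $1/36$ to the bound, and $z_{IP}\ge Z+J/36$.

To finish, choose $d$ so that $2d^2-d>(2-\delta)(d^2+d+1)$. For all large $v$ we then have $J/36>2n^{2-\delta}$, so an estimate within $n^{2-\delta}$ distinguishes the two cases. ⊗

## 6. Conclusion

We have measured the strength of two core subproblems of the NLP on large complete networks. Under a fixed tariff and with bounded demands, one residual capacity inequality per arc determines the optimal cost to within $o(n^2)$. Neither the remaining residual capacity inequalities nor, unless P = NP, any other polynomial method can reduce the worst-case error to $n^{2-\delta}$. Capacity inequalities from three node aggregations change the bound by only $O(n)$.

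These results are asymptotic. The constant $H$ inherits the very large bounds of the regularity lemma, and an improvement of order $n$ can be decisive on small or lightly loaded networks. Theorem 4.1 also does not cover aggregated inequalities that contain flow variables.

Two questions remain open. We do not know whether the worst gap for unit costs and $U\le1$ has the same order as $T(n)$. We also do not know whether the factor $U$ in (8) can be replaced by $\min(U,1)$.

## Appendix A

**Proof of Proposition 3.1, part 2.** The problem of choosing $w$ and a routing is a feasible linear program with a nonnegative objective. Its dual maximizes $\pi u-\ell Y$ subject to

$$\ell\ge0,\qquad \ell_e\le b_e\ \text{ for } e\in L,\qquad \pi_e\le\sum_{a\in p}\ell_a\ \text{ for all } e\in A,\ p\in\mathcal P_e.$$

Since $u\ge0$, we may take $\pi_e$ to be the shortest path distance between the ends of $e$ under $\ell$. Then $\pi$ is a metric and $\pi\le\ell$. Replacing $\ell$ by $\pi$ preserves feasibility and, since $Y\ge0$, does not lower the objective. Conversely, every metric with $\ell\le b$ on $L$ is feasible with $\pi=\ell$. ⊗

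**Proof of Lemma 5.4.** Number the nodes of $G$ from 1 to $v$, and let $h=v^d$. The squared norm takes at most $dh^2$ values on $\{1,\dots,h\}^d$. Hence this grid has a subset $\Sigma$ of at least $h^{d-2}/d$ points that lie on one sphere.

Let $G^*$ have node set $\{1,\dots,v\}\times\{1,\dots,2vh\}^d$. For each $x\in\{1,\dots,vh\}^d$ and each $a\in\Sigma$, form a copy of $G$ by mapping node $i$ to $(i,x+ia)$. The numbers of nodes and copies are as stated. The two ends of an edge determine $a$ and $x$, so the copies are edge-disjoint.

The nodes of a triangle have distinct first coordinates $i<j<k$. Let its edges $ij$, $jk$ and $ik$ come from copies with vectors $a$, $a'$ and $a''$. Then

$$(j-i)a+(k-j)a'=(k-i)a''.$$

A point of a sphere cannot lie strictly between two distinct points of that sphere, so $a=a'=a''$. The shared nodes then force the same $x$ for all three edges. ⊗
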